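# Shared Information for a Markov Random Field on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shared information of a Markov chain on a tree is the least mutual information across an edge. We extend this formula to every Markov random field on every connected graph. Edges are replaced by *nonseparating* partitions, in which each atom has a connected complement, and only the variables on the boundaries of the atoms enter. The formula cannot be shortened: each nonseparating partition is the unique minimizer for some strictly positive field. As a consequence, partitions with connected atoms suffice exactly when every block of the graph is a complete graph or a cycle. The formula extends to the partition bound for secret key capacity with helpers. That bound is tight for all fields and all target sets exactly when no block has more than five vertices.

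## I. Introduction

Consider random variables (rvs) $X_1,\dots,X_m$, $m\ge2$, with finite alphabets. Their *shared information* $\mathrm{SI}(X_1,\dots,X_m)$ is a minimum of normalized divergences over the partitions of $\{1,\dots,m\}$. Csiszár and Narayan [1] obtained this expression as an upper bound for the secret key capacity of $m$ terminals, and Chan and Zheng [2], [3] proved the bound tight. Its role as a measure of dependence is developed in [4], and its use in clustering in [5].

Conditional independence can simplify the minimization. For a Markov chain on a tree (MCT) with edge set $\mathcal E$,

$$\mathrm{SI}(X_1,\dots,X_m)=\min_{(i,j)\in\mathcal E} I(X_i\wedge X_j).\tag{1}$$

This formula originates in [1]; see also [5]. It is the main theorem of Bhattacharya and Narayan [6], who prove it directly by reducing to partitions with connected atoms, and who propose that method as a route to graphs with cycles.

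Later work treats particular graph structures or particular sets of terminals. The cliqueylon graph is analyzed in [7]. Pathegama and Bhattacharya [8] reduce a graph with cut vertices to its blocks, which leaves the minimization within a 2-connected graph untouched. In [9], the same authors consider a Markov random field (MRF) on any connected graph, with two terminals seeking a key and the others helping. They show that bipartitions into two connected sets suffice. They also determine the numbers of terminals and targets for which the partition bound of [1] is tight for every source.

We make three contributions. First, for every connected graph we determine the smallest family of partitions that yields the shared information of all MRFs on it, and we express the value through boundary rvs alone (Theorem 5). This result contains (1) and the block reduction. Without any Markov assumption, the formula remains a lower bound, with an explicit bound on its error.

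Second, we identify the graphs to which the reduction of [6] to connected atoms extends (Theorem 7). It fails already on four vertices.

Third, we allow any set of target terminals. Theorem 8 extends the two-target reduction of [9] to all target sets. Theorem 9 characterizes the graphs on which the resulting formula always equals secret key capacity.

Section II fixes notation, and Section III develops the properties of nonseparating partitions. The main theorem is in Section IV. Section V deals with helpers, and Section VI has closing remarks.

## II. Preliminaries

Let $\mathcal M=\{1,\dots,m\}$ and $X_B=(X_i,\ i\in B)$. We write $H(B)$ for $H(X_B)$, and similarly for conditional entropy and mutual information. Logarithms have base 2. For disjoint sets $B_1,\dots,B_k$, Watanabe's total correlation [10] is

$$\mathcal C(B_1,\dots,B_k)=\sum_{u=1}^kH(B_u)-H\Big(\bigcup_{u=1}^kB_u\Big).$$

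It is symmetric in its arguments, and

$$\mathcal C(B_1,\dots,B_k)=I(B_1\wedge B_2\cup\dots\cup B_k)+\mathcal C(B_2,\dots,B_k).\tag{2}$$

Hence it cannot increase when an argument is replaced by a subset.

A partition $\pi=(\pi_1,\dots,\pi_k)$ has $|\pi|=k\ge2$ nonempty atoms. The *trivial* partition $(\mathcal M)$, for which $\mathcal C=0$, is allowed only where stated. If $\pi/U$ denotes the possibly trivial partition formed by merging the atoms $\pi_u$, $u\in U$, then

$$\mathcal C(\pi)=\mathcal C(\pi_u,\ u\in U)+\mathcal C(\pi/U).\tag{3}$$

**Definition 1 (Shared information).** Set

$$\mathcal I(\pi)=\frac{\mathcal C(\pi)}{|\pi|-1},\qquad \mathrm{SI}(X_{\mathcal M})=\min_\pi\mathcal I(\pi).$$

A minimizing partition of $\mathcal M$ is called *optimal*.

Throughout, $\mathcal G=(\mathcal M,\mathcal E)$ is a connected simple graph. A vertex set is connected if it induces a connected subgraph. A *block* is a maximal connected subgraph having no cut vertex of its own, so it is a single edge or is 2-connected. We identify a block with its vertex set.

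**Definition 2 (Markov random field).** The rvs $X_{\mathcal M}$ form an MRF on $\mathcal G$ if $I(L\wedge R\mid S)=0$ for all disjoint $L,R,S\subseteq\mathcal M$ such that every path from $L$ to $R$ meets $S$.

The joint probability mass function (pmf) need not be strictly positive. A pmf that is a product of functions of adjacent pairs defines an MRF [11, Proposition 3.8]. The MRFs on a tree are exactly the MCTs [6, Theorem 3].

**Definition 3 (Boundary).** The boundary $\partial B$ of $B\subseteq\mathcal M$ is the set of vertices of $B$ with a neighbor in $B^c=\mathcal M\setminus B$. For a partition $\pi$ with $k$ atoms, set

$$\mathcal I_\partial(\pi)=\frac{\mathcal C(\partial\pi_1,\dots,\partial\pi_k)}{k-1}.$$

An edge is *cut* by $\pi$ if its ends lie in different atoms.

We measure departure from the Markov property by

$$\delta=\max_{B\subseteq\mathcal M} I(B\setminus\partial B\wedge B^c\mid\partial B).\tag{4}$$

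For an MRF on $\mathcal G$, $\delta=0$.

**Definition 4 (Nonseparating partition).** A partition $\sigma$ of $\mathcal M$ is *nonseparating* if $\mathcal M\setminus\sigma_u$ is connected for every atom $\sigma_u$. The set of such partitions is $\Pi_{\mathcal G}$.

**Example 1.** In a complete graph, every partition is nonseparating. In a cycle, the nonseparating partitions are the partitions into arcs. In the *diamond*, the complete graph on $\{1,2,3,4\}$ less the edge $(1,2)$, the partition $(\{1,2\},\{3\},\{4\})$ is nonseparating and has a disconnected atom.

## III. Properties of Nonseparating Partitions

We first compare a partition with its boundaries.

**Lemma 1.** *For every pmf and every partition $\pi$,*
$$0\le\mathcal I(\pi)-\mathcal I_\partial(\pi)\le2\delta .$$
*In particular, $\mathcal I(\pi)=\mathcal I_\partial(\pi)$ for an MRF.*

*Proof.* In $\mathcal C(\pi_1,\dots,\pi_k)$, replace the atoms by their boundaries one at a time. When $\pi_u$ is replaced, the union $W$ of the other arguments lies in $\pi_u^c$. By (2), the decrease is
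$$I(\pi_u\setminus\partial\pi_u\wedge W\mid\partial\pi_u)\in[0,\delta].$$
The total decrease is at most $k\delta\le2(k-1)\delta$. ∎

The next lemma is the combinatorial core of the main theorem.

**Lemma 2 (Extraction).** *For every partition $\pi=(\pi_1,\dots,\pi_k)$, there are a set $U\subseteq\{1,\dots,k\}$ with $|U|\ge2$ and a nonseparating partition $\sigma=(\sigma_u,\ u\in U)$ of $\mathcal M$ such that*

$$\partial\sigma_u\subseteq\pi_u,\qquad u\in U.\tag{5}$$

*Proof.* Consider all partitions of $\mathcal M$ that are indexed by a subset of $\{1,\dots,k\}$ and satisfy (5). The partition $\pi$ is one of them. Choose one, $\sigma$, that cuts the fewest edges.

Suppose that some $\mathcal M\setminus\sigma_s$ has two distinct components $L$ and $L'$. Define
$$\sigma'_s=\mathcal M\setminus L,\qquad \sigma'_u=\sigma_u\cap L\quad(u\ne s),$$
and discard the empty sets. At least two atoms remain.

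An edge cut by $\sigma'$ has an end in $L$, so both its ends lie in $L\cup\sigma_s$. Every vertex of $L\cup\sigma_s$ has the same index in $\sigma'$ as in $\sigma$. Thus every edge cut by $\sigma'$ is cut by $\sigma$, and $\partial\sigma'_u\subseteq\partial\sigma_u\subseteq\pi_u$ for each remaining index $u$.

Since $\mathcal G$ is connected, some edge joins $L'$ to $\sigma_s$. It is cut by $\sigma$ but not by $\sigma'$, contradicting the choice of $\sigma$. ∎

We turn to cut vertices. Deleting the edges of a block $K$ splits $\mathcal G$ into components, each containing exactly one vertex of $K$. Let $p_K(i)$ be the vertex of $K$ in the component of $i$. The *lift* of a partition $\tau$ of $K$ is the partition of $\mathcal M$ with atoms $p_K^{-1}(\tau_u)$.

**Lemma 3.** *The members of $\Pi_{\mathcal G}$ are exactly the lifts of the nonseparating partitions of the blocks. For $T\subseteq K$, the boundary of $p_K^{-1}(T)$ in $\mathcal G$ equals the boundary of $T$ in $K$, and $p_K^{-1}(T)$ is connected iff $T$ is.*

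*Proof.* The fibers of $p_K$ are connected, and the edges joining different fibers are the edges of $K$. This gives the assertions about $T$. It follows that a lift is nonseparating iff the partition of $K$ is.

Now let $\sigma\in\Pi_{\mathcal G}$, and let $K$ be a block containing a cut edge. Take $c\in K$, say $c\in\sigma_s$. Some $i\in K$ lies outside $\sigma_s$, and every path from $p_K^{-1}(c)$ to $i$ meets $c$. Since $\mathcal M\setminus\sigma_s$ is connected and contains $i$, we get $p_K^{-1}(c)\subseteq\sigma_s$. Hence $\sigma$ is a lift from $K$. ∎

Our converse results use special hypergraphical sources, in the sense of [3], [5].

**Lemma 4.** *Let $\mathcal F$ be a family of nonempty proper subsets of $\mathcal M$, each with a connected complement. Let $Z_F$, $F\in\mathcal F$, be independent fair bits, and set*
$$X_i=(Z_F:\ i\notin F),\qquad n(B)=|\{F\in\mathcal F:\ B\subseteq F\}|.$$
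*Then $X_{\mathcal M}$ is an MRF on $\mathcal G$, and its pmf is a limit of pmfs of strictly positive MRFs on the same alphabets. Moreover,*

$$H(B)=|\mathcal F|-n(B),\qquad \mathcal I(\pi)=|\mathcal F|-\frac{1}{|\pi|-1}\sum_u n(\pi_u).\tag{6}$$

*Proof.* The bit $Z_F$ is absent from $X_B$ iff $B\subseteq F$. Since $n(\mathcal M)=0$, this gives (6).

Independently for each $F$, draw bits $(Y_{F,i},\ i\notin F)$ with pmf proportional to $2^{-\beta d}$, where $d$ counts the edges within $F^c$ whose ends receive different bits. The rvs $X_i^\beta=(Y_{F,i}:\ i\notin F)$ have a strictly positive pmf that factors over edges, so they form an MRF.

Each $F^c$ is connected. Hence, as $\beta\to\infty$, this pmf tends to that of $X_{\mathcal M}$. The limit is an MRF by continuity of conditional mutual information. ∎

## IV. Shared Information for a Markov Random Field

The proof in [6] moves toward partitions with connected atoms. We instead extract a nonseparating partition, merge the atoms involved, and repeat.

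**Theorem 5.** *Let $\mathcal G$ be a connected graph.*

*(i) For every MRF on $\mathcal G$,*

$$\mathrm{SI}(X_{\mathcal M})=\min_{\sigma\in\Pi_{\mathcal G}}\ \frac1{|\sigma|-1}\,D\Big(P_{X_{\cup_u\partial\sigma_u}}\,\Big\|\,\prod_uP_{X_{\partial\sigma_u}}\Big)=\min_{\sigma\in\Pi_{\mathcal G}}\mathcal I_\partial(\sigma),\tag{7}$$

*and every minimizer in (7) is an optimal partition.*

*(ii) Every $\sigma\in\Pi_{\mathcal G}$ is the only optimal partition of some strictly positive MRF on $\mathcal G$.*

*(iii) For every pmf, Markov or not, with $\delta$ as in (4),*

$$0\le\mathrm{SI}(X_{\mathcal M})-\min_{\sigma\in\Pi_{\mathcal G}}\mathcal I_\partial(\sigma)\le2\delta .$$

*Remark 1.* By (i) and (ii), a family of partitions contains an optimal partition for every MRF on $\mathcal G$ iff it contains $\Pi_{\mathcal G}$.

*Remark 2.* The blocks of a tree are its edges, so Lemma 3 turns (7) into (1). More generally, a path between two vertices of a block $K$ stays in $K$, so $X_K$ is an MRF on $K$. Lemma 3 and (7) then recover the block reduction $\mathrm{SI}(X_{\mathcal M})=\min_K\mathrm{SI}(X_K)$ of [8]. For trees, the first inequality in (iii) also follows from [4], [5].

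**Example 2.** Let $\mathcal G$ be the cycle $1,2,\dots,m,1$. Deleting $k\ge2$ edges leaves $k$ arcs, with end vertices $a_u,b_u$ that may coincide. By (7),

$$\mathrm{SI}(X_{\mathcal M})=\min\ \frac{\mathcal C(\{a_1,b_1\},\dots,\{a_k,b_k\})}{k-1},$$

where the minimum is over all such deletions.

This value can be computed from the three-dimensional marginals alone. With indices modulo $m$, the chain rule and the Markov property give
$$H(X_a,\dots,X_b)=H(X_a)+\sum_{i=a+1}^bH(X_i\mid X_{i-1},X_a)$$
for every arc, including the whole cycle. For each starting vertex, dynamic programming over the last vertex covered and the number of arcs finds the least value of $\sum_uH(\sigma_u)$ for all $k$ in $O(m^3)$ operations. Given these conditional entropies, $O(m^4)$ operations therefore suffice.

*Proof of Theorem 5.* Step 1 proves (iii) and (i), and Step 2 proves (ii).

**Step 1.** Fix any pmf, and let $\gamma=\min_{\sigma\in\Pi_{\mathcal G}}\mathcal I_\partial(\sigma)$. The set $\Pi_{\mathcal G}$ is nonempty by Lemma 2. We show by induction on $k$ that every possibly trivial partition $\pi$ with $k$ atoms satisfies

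$$\mathcal C(\pi)\ge(k-1)\gamma.\tag{8}$$

Both sides vanish for $k=1$. For $k\ge2$, take $U$ and $\sigma$ from Lemma 2. By (5) and the monotonicity of $\mathcal C$,
$$\mathcal C(\pi_u,\ u\in U)\ge\mathcal C(\partial\sigma_u,\ u\in U)\ge(|U|-1)\gamma .$$
The partition $\pi/U$ has $k-|U|+1<k$ atoms, so $\mathcal C(\pi/U)\ge(k-|U|)\gamma$. Adding these bounds and using (3) gives (8).

Thus $\mathrm{SI}(X_{\mathcal M})\ge\gamma$. If $\sigma$ attains $\gamma$, Lemma 1 gives
$$\mathrm{SI}(X_{\mathcal M})\le\mathcal I(\sigma)\le\gamma+2\delta .$$
This proves (iii), and the case $\delta=0$ proves (i).

**Step 2.** Let $\sigma\in\Pi_{\mathcal G}$ have $k$ atoms, and apply Lemma 4 with $\mathcal F=\{\sigma_1,\dots,\sigma_k\}$. Let $\pi$ have $l$ atoms, of which exactly $t$ are contained in atoms of $\sigma$. By (6),
$$\mathcal I(\pi)=k-\frac{t}{l-1}.$$
If $t<l$, then $\mathcal I(\pi)\ge k-1$. If $t=l$, then $\pi$ refines $\sigma$, so $l\ge k$ and
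$$\mathcal I(\pi)=k-1-\frac1{l-1}\ \ge\ k-1-\frac1{k-1},$$
with equality only for $\pi=\sigma$. Hence $\mathcal I(\sigma)<\mathcal I(\pi)$ for all $\pi\ne\sigma$. By continuity, these finitely many strict inequalities hold also for a sufficiently close strictly positive MRF from Lemma 4. ∎

No shorter formula results from allowing expressions other than partition values.

**Corollary 6.** *Let $\ell_1,\dots,\ell_N$ be fixed linear combinations of the entropies $H(B)$, $B\subseteq\mathcal M$. If $\mathrm{SI}(X_{\mathcal M})=\min_j\ell_j$ for all strictly positive MRFs on $\mathcal G$, then $N\ge|\Pi_{\mathcal G}|$.*

*Proof.* For each $\sigma\in\Pi_{\mathcal G}$, take the field from Theorem 5(ii). If $N<|\Pi_{\mathcal G}|$, the same $\ell_j$ attains the minimum for two of these fields, with values $s$ and $s'$, say. Take the two fields to be independent and pair them at each vertex. The result is a strictly positive MRF whose entropies are the sums of theirs, so its shared information is at most $s+s'$.

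However, each $\mathcal I(\pi)$ is additive too, and the two fields have no common optimal partition. Thus $\mathcal I(\pi)>s+s'$ for every $\pi$, a contradiction. ∎

We can now say how far the reduction to connected atoms extends.

**Theorem 7.** *The following are equivalent.*

*(a) Every MRF on $\mathcal G$ has an optimal partition with connected atoms.*

*(b) Every strictly positive MRF on $\mathcal G$ has such a partition.*

*(c) Every block of $\mathcal G$ is a complete graph or a cycle.*

**Example 3.** On the diamond of Example 1, let $X_3,X_4$ be independent fair bits and $X_1=X_2=X_3\oplus X_4$. This is an MRF. The partition $(\{1,2\},\{3\},\{4\})$ has value $1/2$, the partition into singletons has value $2/3$, and every other partition has value at least $1$.

*Proof of Theorem 7.* By Theorem 5, each of (a) and (b) holds iff all nonseparating partitions of $\mathcal G$ have connected atoms. By Lemma 3, this property holds for $\mathcal G$ iff it holds for each block. Complete graphs and cycles have it, by Example 1.

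Any other block $K$ is 2-connected and contains nonadjacent vertices $i,j$ such that $K\setminus\{i,j\}$ is connected. This fact is known from proofs of Brooks' theorem [12], [13], and Appendix A gives a proof. The partition of $K$ into $\{i,j\}$ and singletons is nonseparating and has a disconnected atom. ∎

## V. Secret Key Capacity with Helpers

Suppose that only the terminals in a target set $A\subseteq\mathcal M$, $|A|\ge2$, need the key. Write $r(B)=\sum_{i\in B}r_i$ for $r\in\mathbb R^{\mathcal M}$. By [1], the secret key capacity is

$$C_{\rm SK}(A)=H(\mathcal M)-\min\big\{r(\mathcal M):\ r(B)\ge H(B\mid B^c)\text{ whenever }A\not\subseteq B\big\}.\tag{9}$$

Let $\Pi(A)$ be the set of partitions whose atoms all meet $A$. The partition bound of [1] is

$$C_{\rm SK}(A)\le\min_{\pi\in\Pi(A)}\mathcal I(\pi).\tag{10}$$

Equality holds in (10) for every pmf if $|A|\in\{2,m-2,m-1,m\}$ [9, Theorem III.1]. In particular, it always holds if $m\le5$.

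The atoms produced by Lemma 2 may miss $A$, so the next result needs a different argument.

**Theorem 8.** *For every MRF on $\mathcal G$ and every target set $A$,*

$$\min_{\pi\in\Pi(A)}\mathcal I(\pi)=\min_{\sigma\in\Pi(A)\cap\Pi_{\mathcal G}}\mathcal I_\partial(\sigma).\tag{11}$$

*Remark 3.* By Theorem 5(ii), no partition can be dropped from the right side. For $|A|=2$, the partitions there consist of two connected sets, and (11) recovers the reduction in [9, Theorem VII.1].

*Proof.* Let $\gamma$ be the left side of (11). Among its minimizers choose $\pi$ with the fewest atoms and, subject to this, the fewest cut edges. By Lemma 1, it suffices to show that $\pi$ is nonseparating.

Suppose instead that the complement of $S=\pi_1$ splits into nonempty sets $L,R$ with no edge between them. For $u\ge2$, pick $a_u\in\pi_u\cap A$, and put
$$J=\{u\ge2:\ a_u\in L\},\qquad J'=\{u\ge2:\ a_u\in R\}.$$
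Let $\pi^L$ consist of the sets $\pi_u\cap L$, $u\in J$, and the complement $W_L$ of their union. Define $\pi^R$ and $W_R$ likewise from $R$ and $J'$. Both $W_L$ and $W_R$ contain $S$. Hence each of $\pi^L,\pi^R$ belongs to $\Pi(A)$ or is trivial.

Adjoin the atoms $\pi_u$, $u\in J$, to $S\cup L$ one at a time. Each meets the current set in exactly $\pi_u\cap L$, and the final set is $W_R$. Submodularity of entropy gives
$$H(S\cup L)+\sum_{u\in J}H(\pi_u)\ \ge\ H(W_R)+\sum_{u\in J}H(\pi_u\cap L).$$
Symmetrically,
$$H(S\cup R)+\sum_{u\in J'}H(\pi_u)\ \ge\ H(W_L)+\sum_{u\in J'}H(\pi_u\cap R).$$
The Markov property gives $H(S\cup L)+H(S\cup R)=H(S)+H(\mathcal M)$. Adding the two inequalities and subtracting $2H(\mathcal M)$ yields

$$\mathcal C(\pi)\ge\mathcal C(\pi^L)+\mathcal C(\pi^R).\tag{12}$$

The left side of (12) is $(|J|+|J'|)\gamma$. Since $\mathcal C(\pi^L)\ge|J|\gamma$ and $\mathcal C(\pi^R)\ge|J'|\gamma$, both of these bounds are equalities.

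If $J$ and $J'$ are both nonempty, then $\pi^L$ is a minimizer with fewer atoms, a contradiction. Otherwise, say $J'=\varnothing$. Then $\pi^L$ is a minimizer with as many atoms as $\pi$, obtained by moving all of $R$ into $S$. This move cuts no new edge. At least one edge joins $R$ to $S$, and it is no longer cut. This again contradicts the choice of $\pi$. ∎

For trees, (10) is an equality for every target set [1, Example 7]. We determine all graphs with this property.

**Theorem 9.** *The equality*
$$C_{\rm SK}(A)=\min_{\sigma\in\Pi(A)\cap\Pi_{\mathcal G}}\mathcal I_\partial(\sigma)$$
*holds for every MRF on $\mathcal G$ and every target set $A$ iff every block of $\mathcal G$ has at most five vertices.*

*Proof.* See Appendix B. ∎

## VI. Closing Remarks

The two sides of a tree edge are connected, and each has a connected complement. Theorems 5 and 7 show that only the second property carries over to all graphs. Moreover, trees are the only connected graphs on which bipartitions always suffice for shared information. Indeed, a block with at least three vertices has a nonseparating partition into singletons, and Theorem 5(ii) applies to its lift.

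The family $\Pi_{\mathcal G}$ can be exponentially large. Thus (7) is a structural characterization, and in general it does not replace the submodular algorithm of [4]. The fields constructed for Theorem 5(ii) have alphabets of size $2^{|\sigma|-1}$, and we have not determined which partitions are needed for binary fields. Estimating (7) from samples, as [6] does for (1), is also left open.

## Appendix A: The Graph Fact Used in Theorem 7

Let $K$ be 2-connected and neither complete nor a cycle. Choose nonadjacent $x,y\in K$. If $K\setminus\{x,y\}$ is connected, we are done. Otherwise let $L_1,\dots,L_t$, $t\ge2$, be its components. By 2-connectivity, each is adjacent to both $x$ and $y$.

Any $i\in L_1$ and $j\in L_2$ are nonadjacent. Since $K\setminus\{i\}$ is connected, every vertex of $L_1\setminus\{i\}$ reaches $\{x,y\}$ through $L_1\setminus\{i\}$. The same holds for $L_2\setminus\{j\}$. Therefore $K\setminus\{i,j\}$ is connected as soon as it contains an $x$–$y$ path.

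If $t\ge3$, such a path runs through $L_3$. If $t=2$, take a shortest $x$–$y$ path through each of $L_1$ and $L_2$. These paths have no chords, so $K$ would be a cycle if they covered it. Hence one of them, say the first, misses a vertex $i$ of its component. This $i$ and any $j\in L_2$ will do. ∎

## Appendix B: Proof of Theorem 9

By Theorem 8, the question is whether (10) is always an equality. For nonempty $A$, call $\gamma\in\mathbb R$ *feasible* for $(\mathcal M,A)$ if some $r\in\mathbb R^{\mathcal M}$ satisfies

$$r(\mathcal M)=H(\mathcal M)-\gamma,\qquad r(B)\le H(B)-\gamma\ \text{ whenever }B\cap A\ne\varnothing .\tag{13}$$

Given the equality in (13), the inequality for $B$ is equivalent to $r(B^c)\ge H(B^c\mid B)$. So for $|A|\ge2$, (9) shows that $\gamma$ is feasible iff $\gamma\le C_{\rm SK}(A)$. For $A=\{c\}$, every $\gamma$ is feasible: take the other coordinates large, and choose $r_c$ to satisfy the equality.

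**Step 1 (Normalization).** We claim that if $c\in A$ and $\gamma$ is feasible, then $r$ can be chosen to satisfy also

$$r(B)\le H(B\mid c),\qquad B\subseteq\mathcal M\setminus\{c\}.\tag{14}$$

This is a linear programming form of the known fact that the key can be taken from a single target terminal [14].

For $B\subseteq\mathcal M\setminus\{c\}$, we have $r(B)\ge H(B\mid B^c)$. Lower the coordinates $r_i$, $i\ne c$, in turn, as far as these constraints allow. Each $i\ne c$ then lies in a set whose constraint is tight. Since $B\mapsto H(B\mid B^c)$ is supermodular, unions of tight sets are tight. Hence $r(\mathcal M\setminus\{c\})=H(\mathcal M)-H(c)$.

Now set $r_c=H(c)-\gamma$, which restores the equality in (13). The inequalities for $B\ni c$ are the constraints just preserved. Those for $B\not\ni c$ still hold because $r(B)$ has not increased. The inequality for $B\cup\{c\}$ gives (14).

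**Step 2 (Gluing).** Let $c$ be a cut vertex. Write $\mathcal M=\mathcal M_1\cup\mathcal M_2$, where both sets are connected and have at least two vertices, $\mathcal M_1\cap\mathcal M_2=\{c\}$, and $c$ separates their remaining vertices. Let $A_i$ be the image of $A$ under the map that fixes $\mathcal M_i$ and sends all other vertices to $c$.

Suppose that $\gamma$ is feasible for $(\mathcal M_i,A_i)$, with vector $r^i$, for $i=1,2$. Whenever $c\in A_i$, take $r^i$ to satisfy (14) within $\mathcal M_i$. Let $r$ agree with $r^i$ on $\mathcal M_i\setminus\{c\}$, and put
$$r_c=r_c^1+r_c^2-H(c)+\gamma .$$
We verify (13) for a set $B$ meeting $A$. Write $B_i=B\cap\mathcal M_i$.

If $c\in B$, then $B_i$ meets $A_i$ for both $i$. By the Markov property,
$$r(B)\le H(B_1)+H(B_2)-H(c)-\gamma=H(B)-\gamma,$$
with equality for $B=\mathcal M$.

If $c\notin B$, we may assume that $B_1$ meets $A$. Then $B_1$ meets $A_1$, and $c\in A_2$. Since $H(B_2\mid c)=H(B_2\mid B_1\cup\{c\})\le H(B_2\mid B_1)$, (14) gives
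$$r(B)\le H(B_1)-\gamma+H(B_2\mid c)\le H(B)-\gamma .$$

Thus $\gamma$ is feasible for $(\mathcal M,A)$. Each $X_{\mathcal M_i}$ is an MRF on the subgraph induced by $\mathcal M_i$. By induction on the number of blocks, $\gamma$ is feasible for $(\mathcal M,A)$ whenever it is feasible for $(K,p_K(A))$ for every block $K$.

**Step 3 (Sufficiency).** Suppose that all blocks have at most five vertices, and let $\gamma$ be the right side of (10). Fix a block $K$. If $|p_K(A)|=1$, then $\gamma$ is feasible for $(K,p_K(A))$.

Otherwise, by [9, Theorem III.1], the capacity of $X_K$ with target set $p_K(A)$ equals $\mathcal C(\tau)/(|\tau|-1)$ for a partition $\tau$ of $K$ whose atoms meet $p_K(A)$. Its lift $\sigma$ lies in $\Pi(A)$, and $\partial\sigma_u\subseteq\tau_u$. By Lemma 1,
$$\gamma\le\mathcal I(\sigma)=\mathcal I_\partial(\sigma)\le\frac{\mathcal C(\tau)}{|\tau|-1}.$$
So $\gamma$ is feasible for this block too. Step 2 gives $\gamma\le C_{\rm SK}(A)$, and (10) is an equality.

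**Step 4 (Necessity).** Let a block $K$ have at least six vertices. We first find disjoint nonempty connected sets $P_1,P_2,P_3,Q_1,Q_2,Q_3$ such that, whenever $\{i,j,l\}=\{1,2,3\}$:

- $P_j\cup P_l\cup Q_i$ is connected;
- the union of the five sets other than $P_i$ is connected.

Take a longest cycle of $K$, of length $\lambda$. If $\lambda\ge6$, split it into consecutive arcs $P_1,Q_3,P_2,Q_1,P_3,Q_2$.

Suppose that $\lambda\le5$. By 2-connectivity, each vertex of $K$ off the cycle lies on a path that joins two distinct cycle vertices and otherwise avoids the cycle. By maximality of $\lambda$, this path is no longer than either arc between its ends. Hence $\lambda\in\{4,5\}$, and each such vertex is adjacent to two vertices at distance two along the cycle.

If $\lambda=5$, take one outside vertex as $Q_2$. Label the cycle $P_1,Q_3,P_2,Q_1,P_3$ so that $Q_2$ is adjacent to $P_1$ and $P_2$.

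If $\lambda=4$, take two outside vertices. They attach to the same opposite pair, since otherwise $K$ would contain a 6-cycle. Label that pair $P_1,P_2$, and label these four common neighbors of the pair $P_3,Q_1,Q_2,Q_3$.

In each case both requirements hold. Add the remaining vertices of $\mathcal G$ to adjacent sets, one at a time, until the six sets partition $\mathcal M$. The requirements are preserved.

Put $T_i=P_i\cup Q_j\cup Q_l$, and apply Lemma 4 to
$$\mathcal F=\{P_1,P_2,P_3,T_1,T_2,T_3\}.$$
The members of $\mathcal F$ have connected complements and cover each vertex exactly twice. This covering pattern is modeled on the six-terminal counterexample of Chan [2], [3]. Choose $A=\{a_1,a_2,a_3\}$ with $a_i\in P_i$.

By (6), $H(\mathcal M)=6$, $H(P_i)=4$ and $H(T_i)=5$. Summing (13) over $\mathcal F$ gives $2(6-\gamma)\le27-6\gamma$ for every feasible $\gamma$. Therefore
$$C_{\rm SK}(A)\le15/4 .$$

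Now let $\pi\in\Pi(A)$. An atom containing two targets has $n=0$. An atom containing $a_i$ has $n\le2$, with equality only if it lies in $P_i$. So if $|\pi|=2$, then $\sum_un(\pi_u)\le2$.

If $|\pi|=3$ and two atoms have $n=2$, the third contains $Q_1\cup Q_2\cup Q_3$ and has $n=0$. If at most one atom has $n=2$, the others have $n\le1$. Either way, $\sum_un(\pi_u)\le4$.

By (6), $\mathcal I(\pi)\ge4$ for every $\pi\in\Pi(A)$. Hence (10) is strict. ∎
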